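# A monotonic approximation scheme of optimal order for bilevel programs with a convex follower

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy, Migdalas and Hoai-Phuong reduced bilevel programming to monotonic optimization and proposed a method that converges in the limit. We replace convergence by a sharp finite bound under two conditions. The follower's problem is convex jointly in its variables and in the parameter set by the leader. It is also solvable, with a continuous value, on a given $r$-dimensional polytope of parameters. Our method returns a point that satisfies the constraints of both levels, is at least as good for the leader as the true optimum, and misses the follower's optimum by at most a fraction $\eta$ of the range of the follower's value. For fixed $r\ge2$ it solves $O(\eta^{-r/2}\log^{r-1}(\Lambda+2))$ subproblems per simplex of the polytope, where $\Lambda$ is a known relative Lipschitz bound for that value. No method based on such subproblems has a better worst-case order. Bilevel linear programs of this class are NP-hard already for $r=1$. For fixed $r$, the method approximates them in time $\eta^{-r/2}$ times a polynomial in the input length. Under the Strong Exponential Time Hypothesis, the exponent $r/2$ cannot be lowered.

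**Keywords** Bilevel convex programming · Bilevel linear programming · Monotonic optimization · Monotonicity cuts · Approximation scheme · Lower complexity bounds

**AMS subject classification** 90C26 · 90C31 · 90C60 · 68W25

## 1 Introduction

In many two-level systems the higher level (leader) acts on the lower level (follower) through only a few quantities, such as budgets, quotas or capacities. The follower then solves an optimization problem which may be very large. The leader wants the decision that is best once this reaction is taken into account. One would like the cost of computing it to be governed by the number of linking quantities.

Bilevel programming is NP-hard even with linear data [10]. The bilevel linear program (BLP) is polynomially solvable when the follower has a fixed number of variables [5] or of constraints (see [4, 11, 21]); see also [26] on its parameterized complexity. A small number of linking quantities is not enough. Sugishita and Carvalho [21] and Ketkov and Prokopyev [11] showed that (BLP) remains NP-hard with a single leader variable. For nonlinear problems, global methods such as [12, 15] allow a tolerance in the follower's objective and prove finite termination, without a polynomial bound.

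Tuy, Migdalas and Hoai-Phuong [22] work directly in the space of the $m$ linking quantities. Their main result (Propositions 9 and 12 there) reformulates the problem as a monotonic one in $\mathbb R^{m+1}$ and asserts the convergence of a branch-reduce-and-bound method, with no rate. They verify its hypotheses for bilevel convex and linear programs. Under a sign condition, they also lower $m$ to the rank of the linking map.

The aim of this paper is to determine the complexity of this approach for a convex follower. Let $r$ be the dimension of the parameter polytope, $\eta$ the follower's relative tolerance, and $K$ the logarithm of a relative Lipschitz bound for the follower's value. Under Assumptions (B1)–(B3) below, which include solvability of the follower's problem on the whole polytope, we prove the following for fixed $r$.

1. A number of subproblems of order $\eta^{-r/2}K^{r-1}$ per simplex suffices for $r\ge 2$. For $r=1$ the order is $\min\{\sqrt{K/\eta},1/\eta\}$. No sign condition and no convexity of the leader's data are needed (Theorem 1).
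2. For (BLP) the running time is $\eta^{-r/2}$ times a polynomial in the input length (Theorem 2).
3. The subproblem counts are optimal in $\eta$ and $K$ simultaneously (Theorem 3). Under the Strong Exponential Time Hypothesis, no algorithm for (BLP) improves the exponent $r/2$ (Theorem 4).

To our knowledge, neither a polynomial scheme for this class nor the matching lower bounds were previously available. Nonconvex followers, which [22] admits, are not covered.

Several ingredients are classical. Treating the follower's optimality as a low-rank reverse convex constraint goes back to [23]. The exponent $r/2$ comes from the approximation theorem of Dudley [7] and Bronshteyn and Ivanov [3]; see [20] for one variable and [24] for low-rank quadratic programming. Applied directly, that theorem needs a number of pieces of order $(2^K/\eta)^{r/2}$, which for (BLP) is exponential in the input length. Geometric grids give a logarithmic dependence on the data in multiobjective and low-rank optimization [16, 18], but cost a factor $1/\eta$ per dimension. Dyadic partitions near the boundary are used for convex functions in [8], and a factor $\log^{r-1}$ is familiar from cap coverings of polytopes [1]. We combine these devices with the monotonicity cuts of [22].

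Section 2 collects the tools. Section 3 states the problem and recovers a monotonic structure in dimension $r$. Section 4 presents the method, and Sect. 5 specializes it to (BLP). Section 6 proves the lower bounds and shows why $r$ is fixed and why solvability is assumed.

## 2 Some basic concepts

We write $[p,q]=\{v\in\mathbb R^r\mid p\le v\le q\}$, $e=(1,\dots,1)$, and $e^i$ for the $i$th unit vector. The symbol $c_r$ denotes positive constants depending only on $r$. A function $\varphi$ is *decreasing* if $v\le v'$ implies $\varphi(v)\ge\varphi(v')$.

Let $\varphi$ be defined on a box $B$. A vector $\xi$ is a *$\delta$-subgradient* of $\varphi$ at $v\in B$ if
$$\varphi(v')\ge\varphi(v)-\delta+\langle\xi,v'-v\rangle\qquad\forall v'\in B .$$
A finite set $\mathcal L$ of affine functions is an *$\eta$-model* of $\varphi$ on $B$ if
$$\varphi(v)-\eta\le\max_{\ell\in\mathcal L}\ell(v)\le\varphi(v)\qquad\forall v\in B .$$

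We build models in two ways. The first is a monotonicity cut.

**Proposition 1** *If $\varphi$ is decreasing on $[p,q]$ and $\varphi(p)-\varphi(q)\le\eta$, then the constant $\varphi(p)-\eta$ is an $\eta$-model on $[p,q]$.*

*Proof* On this box, $\varphi(q)\le\varphi\le\varphi(p)$. □

The second is the construction of [3, 7], written with Minty's parametrization [14].

**Proposition 2** *Let $\varphi$ be convex and continuous on a box $B$ with side lengths $h_i>0$, and let $\omega\ge\eta>0$. Suppose that at every $v\in B$ there is an $\eta/2$-subgradient $\xi$ with $|\xi_i|h_i\le\omega$ for all $i$. Then there is an $\eta$-model on $B$ with at most $c_r(\omega/\eta)^{r/2}$ members. Each member is obtained by minimizing $\varphi$ plus a convex quadratic over $B$.*

*Proof* After rescaling, $B=[0,e]$ and $\|\xi\|_\infty\le\omega$. Put $n=\lceil\sqrt{r\omega/\eta}\,\rceil$. For each of the $(3n+1)^r$ points $w\in n^{-1}\mathbb Z^r\cap[-e,2e]$, let $v^w$ minimize $\varphi(v)+\frac\omega2\|v-w\|_2^2$ over $B$. By optimality, $\xi^w=\omega(w-v^w)$ is a subgradient of $\varphi$ at $v^w$. Hence
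$$\ell_w(v):=\varphi(v^w)+\langle\xi^w,v-v^w\rangle\le\varphi(v)\qquad\forall v\in B.$$

Given $v$ and its vector $\xi$, choose $w$ within $1/(2n)$ of $v+\xi/\omega$ in each coordinate. Using $\langle a,b\rangle\le\frac14\|a+b\|_2^2$ we get
$$\varphi(v)-\ell_w(v)\le\frac\eta2+\langle\xi-\xi^w,v-v^w\rangle\le\frac\eta2+\frac\omega4\Big\|v+\frac\xi\omega-w\Big\|_2^2\le\frac\eta2+\frac{r\omega}{16n^2}\le\eta .\qquad\square$$

**Proposition 3** *Let $\varphi$ be convex on $B$, let $v\in B$, and suppose $\varphi(v')\ge\varphi(v)-\delta-\Lambda\|v'-v\|_1$ for all $v'\in B$. Then $\varphi$ has a $\delta$-subgradient $\xi$ at $v$ with $\|\xi\|_\infty\le\Lambda$.*

*Proof* The right-hand side is a finite concave function of $v'\in\mathbb R^r$. By separation, some affine function lies above it on $\mathbb R^r$ and below $\varphi$ on $B$. Its value at $v$ is at least $\varphi(v)-\delta$, and its gradient $\xi$ satisfies $\|\xi\|_\infty\le\Lambda$. □

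## 3 Bilevel programming and monotonic charts

As in [22], we consider the optimistic problem
$$\begin{array}{l}\min F(x,y)\quad\text{s.t.}\quad g_1(x,y)\le0,\quad x\in\mathbb R^{n_1}_+,\\[2pt] y\ \text{ solves }\ \min\{d(y)\mid g_2(C(x),y)\le0,\ y\in\mathbb R^{n_2}_+\},\end{array}\tag{GBP}$$
where $C:\mathbb R^{n_1}\to\mathbb R^m$. Define
$$D=\{(x,y)\ge0\mid g_1(x,y)\le0,\ g_2(C(x),y)\le0\},$$
$$\theta(u)=\min\{d(y)\mid g_2(u,y)\le0,\ y\ge0\}.$$
The feasible points of (GBP) are the $(x,y)\in D$ with $d(y)\le\theta(C(x))$. In [22] the minimum defining $\theta$ also involves $g_1$. We use the follower's own value, which is what (GBP) requires when $g_1$ depends on $y$.

We make the following assumptions.

**(B1)** The data $F,g_1,g_2,d,C$ are continuous and $D$ is compact.

**(B2)** A polytope $U\subset\mathbb R^m$ of dimension $r\ge1$ is given as a union of $s$ simplices of dimension $r$, and $C(x)\in U$ for all $(x,y)\in D$. The function $d$ is convex, and $g_2$ is convex on $U\times\mathbb R_+^{n_2}$.

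**(B3)** The minimum $\theta(u)$ is attained for every $u\in U$, and $\theta$ is continuous on $U$.

Under these assumptions $\theta$ is convex on $U$. The continuity in (B3) is automatic for a linear follower. It is also automatic if the follower's feasible sets are bounded. In that case the closed convex set
$$\Gamma=\{(u,y)\mid u\in U,\ y\ge0,\ g_2(u,y)\le0\}$$
is compact, so $\theta$ is lower semicontinuous, and a finite convex function on a polytope is upper semicontinuous [19, Theorem 10.2].

If $C$ is linear and the follower's problem is solvable for all $x\ge0$, as assumed in [22], one can take for $U$ the image of a large simplex $\{x\ge0\mid\sum_jx_j\le R\}$. Then $r=\operatorname{rank}C$.

An **$\varepsilon$-solution** of (GBP) is a point $(x,y)\in D$ with
$$d(y)\le\theta(C(x))+\varepsilon,\qquad F(x,y)\le\min(\mathrm{GBP}),$$
where $\min(\mathrm{GBP})=+\infty$ if the problem is infeasible. This is the notion used in [15], except that we allow no error in the leader's objective. To *solve (GBP) with tolerance $\varepsilon$* means to return an $\varepsilon$-solution or to assert correctly that (GBP) is infeasible.

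The method takes as input numbers $\Omega\ge\max_U\theta-\min_U\theta$, $\varepsilon\in(0,\Omega]$ and $\Lambda\ge0$ such that, in the maximum norm,
$$\theta(u)-\theta(u')\le\frac\varepsilon2+\Lambda\Omega\,\frac{\|u-u'\|}{\operatorname{diam}U}\qquad\forall u,u'\in U.\tag{1}$$
If $\theta$ has Lipschitz constant $L$, then $\Lambda=L\operatorname{diam}U/\Omega$ will do. In general such a $\Lambda$ exists by uniform continuity. We put
$$\eta=\varepsilon/\Omega,\qquad K=\lceil\log_2(\Lambda+2)\rceil .$$

No monotonicity has been assumed. We now show that it holds locally once a linear term is subtracted. Call an injective affine map $\chi:\mathbb R^r\to\mathbb R^m$ a *chart* if $\chi([0,2e])\subset U$. For a given chart set
$$\psi(v)=\theta(\chi(v))/\Omega,\qquad\varphi(v)=\psi(v)-\langle e,v\rangle .$$

**Proposition 4**

(1) *One can list at most $c_rs$ charts such that the sets $\chi([0,e])$ cover $U$.*

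(2) *For every chart, $\varphi$ is convex and decreasing on $[0,e]$, and $\varphi(0)-\varphi(e)\le r+1$.*

*Proof* (1) Consider a simplex with vertices $a^0,\dots,a^r$. Each of its points has a barycentric coordinate at least $1/(r+1)$, say that of $a^0$. The point is then $a^0+\sum_{i\ge1}t_i(a^i-a^0)$ with $t\ge0$ and $\sum t_i\le r/(r+1)$. Let $h=1/(2r(r+1))$, $k_i=\lfloor t_i/h\rfloor$, and
$$\chi(v)=a^0+h\sum_{i=1}^r(k_i+v_i)(a^i-a^0).$$
The point lies in $\chi([0,e])$, and $\sum k_i\le2r^2$. For every integer vector $k\ge0$ with $\sum k_i\le 2r^2$ we have $h\sum(k_i+2)\le1$, so $\chi([0,2e])$ lies in the simplex. We list these maps for all such $k$ and all choices of the vertex $a^0$.

(2) The convex function $\psi$ varies by at most $1$ on $[0,2e]$. For $0\le t<t'\le1$, its difference quotient in one coordinate over $[t,t']$ is at most the quotient over $[t',t'+1]$, and hence at most $1$. Thus $\varphi$ is decreasing on $[0,e]$. Finally, $\varphi(0)-\varphi(e)=\psi(0)-\psi(e)+r\le r+1$. □

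For a chart $\chi$, a box $B\subset[0,e]$ and an affine function $\ell$, the *leader's subproblem* is
$$\min\{F(x,y)\mid(x,y)\in D,\ C(x)=\chi(v),\ v\in B,\ d(y)\le\Omega(\ell(v)+\langle e,v\rangle)+\varepsilon\}.\tag{2}$$
It is a convex program when $F$ and $g_1$ are convex and $C$ is affine.

**Proposition 5** *Suppose that for each chart of Proposition 4 the cube $[0,e]$ is covered by finitely many boxes, each with an $\eta$-model of $\varphi$. Solve (2) for all these charts, boxes and members $\ell$. If all these problems are infeasible, so is (GBP). Otherwise the best point found is an $\varepsilon$-solution.*

*Proof* Since $\ell\le\varphi$ on $B$, each feasible point of (2) satisfies $d(y)\le\theta(C(x))+\varepsilon$. Conversely, let $(x,y)$ be feasible for (GBP). Then $C(x)=\chi(v)$ with $v$ in one of the boxes, and $\ell(v)\ge\varphi(v)-\eta$ for some member $\ell$ of its model. So $(x,y)$ is feasible for the corresponding problem (2). □

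## 4 The method

It remains to find small models. We fix a chart throughout Sects. 4.1 and 4.2.

### 4.1 Partition

Divide $[0,1]$ into the interval $[0,2^{-K}]$ and the intervals $[2^{-k},2^{1-k}]$, $k=1,\dots,K$. Products of $r$ such intervals are called *cells*.

A *border cell* has at least one factor $[0,2^{-K}]$. There are $(K+1)^r-K^r\le c_rK^{r-1}$ of them.

The other cells are *inner cells* and have the form $[p,2p]$. They split into maximal *chains*
$$[p,2p],\ [2p,4p],\ \dots,\ [q/2,q].$$
A chain has at most $K$ cells and starts at a corner with $\min_ip_i=2^{-K}$. So there are $K^r-(K-1)^r\le rK^{r-1}$ chains.

### 4.2 Slope bounds

For an inner cell $[p,2p]$ define
$$\omega(p)=2\big(\varphi(p/2)-\varphi(2p)\big)\ge0 .$$

**Proposition 6** *The hypothesis of Proposition 2 holds with $\omega=2$ on every border cell, and with $\omega=\eta+\omega(p)$ on every inner cell $[p,2p]$. The sum of $\omega(p)$ over the cells of a chain is at most $4(r+1)$.*

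*Proof* Let $v$ belong to a border cell with side lengths $h_i\le1/2$. We have $\|\chi(v')-\chi(v)\|\le\|v'-v\|_1\operatorname{diam}U$. By (1) and Proposition 3, $\psi$ has an $\eta/2$-subgradient $\xi$ at $v$, valid on $[0,2e]$, with $\|\xi\|_\infty\le\Lambda$. Testing it at $v+e^i$ and $v-v_ie^i$ gives
$$\xi_i\le3/2,\qquad-\xi_iv_i\le3/2 .$$
If the $i$th factor of the cell is $[0,2^{-K}]$, then $|\xi_i|h_i\le\Lambda2^{-K}\le1$. Otherwise $h_i\le v_i$, and so $|\xi_i|h_i\le3/2$. Hence $\xi-e$ is an $\eta/2$-subgradient of $\varphi$ with $|\xi_i-1|h_i\le2$.

Now let $v\in[p,2p]$, so that $h_i=p_i\le v_i$. Since $v$ is interior to $[0,2e]$, $\psi$ has a subgradient $\xi$ there. Testing it at $v+e^i$ gives $\xi_i\le1$. Testing the subgradient $\xi-e\le0$ of $\varphi$ at $v/2$ and using monotonicity, we get
$$\sum_i|\xi_i-1|v_i\le2\big(\varphi(v/2)-\varphi(v)\big)\le\omega(p).$$

Finally, $\omega(p)=2(\varphi(p/2)-\varphi(p))+2(\varphi(p)-\varphi(2p))$. Along a chain, each of the two terms telescopes to at most $2(r+1)$. □

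### 4.3 Algorithm and complexity

By Proposition 6, few cells of a chain carry a large drop of $\varphi$. The algorithm locates them by a search along the ray through $p$, similar to [22, Proposition 13]. It covers each stretch between them by one monotonicity cut.

**Algorithm**

**Step 0** List the charts of Proposition 4. Perform Steps 1 and 2 for each chart.

**Step 1** On every border cell compute a model by Proposition 2, with $\omega=2$.

**Step 2** For every chain, let $p$ be its first corner and $q$ its last. While $p\ne q$:

(a) Compute
$$\tau=\min\{t\ge1\mid tp\le q,\ \varphi(tp)\le\varphi(p)-\eta\}.\tag{3}$$
If there is no such $t$, give $[p,q]$ the model $\{\varphi(p)-\eta\}$ and leave the chain.

(b) Otherwise let $j\ge0$ be the integer with $2^j<\tau\le2^{j+1}$, and put $p'=2^jp$. Give $[p,p']$ the model $\{\varphi(p)-\eta\}$. On $[p',2p']$ compute a model by Proposition 2, with $\omega=\eta+\omega(p')$. Replace $p$ by $2p'$.

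**Step 3** Solve (2) for all charts, boxes and model members. Return the best point found, or report infeasibility if there is none.

By a *subproblem* we mean an evaluation of $\varphi$, a minimization in Proposition 2, a problem (3), or a problem (2). Each of the first three is a single convex program in $(v,y)$ with the constraints $g_2(\chi(v),y)\le0$, $y\ge0$. It is obtained by writing $d(y)/\Omega-\langle e,v\rangle$ in place of $\varphi(v)$.

Define
$$N_r(\eta,K)=\begin{cases}\min\{\sqrt{K/\eta},\,1/\eta\},&r=1,\\ \eta^{-r/2}K^{r-1},&r\ge2.\end{cases}$$

**Theorem 1** *Under (B1)–(B3) and (1), the algorithm solves (GBP) with tolerance $\varepsilon$ using at most $c_r\,s\,N_r(\eta,K)$ subproblems. As $\varepsilon\to0$, every cluster point of the returned points is a global optimal solution of (GBP).*

*Proof* In Step 2(b) we have $\tau>1$, so $j$ exists. Since $q$ is $p$ times a power of two and $\tau p\le q$, we have $2p'\le q$. Minimality of $\tau$ gives $\varphi(p')>\varphi(p)-\eta$. Likewise $\varphi(q)>\varphi(p)-\eta$ when (3) is infeasible. So the constant models are valid by Proposition 1, and the others by Propositions 2 and 6.

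The boxes produced for a chain contain all its cells. Proposition 5 therefore shows that the output is correct.

Step 1 costs at most $c_rK^{r-1}\eta^{-r/2}\le c_rN_r(\eta,K)$ subproblems per chart. Consider a chain on which Step 2(b) is executed $P$ times, with parameters $\omega_1,\dots,\omega_P$. Each execution uses up at least one cell and lowers $\varphi(p)$ by at least $\eta$, because $2p'\ge\tau p$. Together with Proposition 6 this gives
$$P\le\min\{K,(r+1)/\eta\},\qquad\sum_i\omega_i\le P\eta+4(r+1)\le5(r+1).$$

As $\omega_i\ge\eta$, the chain costs at most $c_r(1+\sum_i(\omega_i/\eta)^{r/2})$ subproblems. For $r\ge2$ the sum is at most $(5(r+1)/\eta)^{r/2}$. For $r=1$ it is at most $\sqrt{10P/\eta}$, by the Cauchy–Schwarz inequality. Step 3 adds one subproblem per model member. Multiplying by the numbers of chains and charts yields the bound.

A cluster point as $\varepsilon\to0$ lies in $D$. By continuity it satisfies $d(y)\le\theta(C(x))$ and $F(x,y)\le\min(\mathrm{GBP})$, so it is optimal. □

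**Example 1** Let $r=1$, $K=100$, $\eta=1/4$ and $\varphi(v)=\max\{1-2^{98}v,0\}$. Step 2 starts at $p=2^{-100}$, finds $\tau=2$, and treats the first cell. It then finds $\tau=3/2$ and treats the second. At $p=2^{-98}$ problem (3) is infeasible, so one monotonicity cut covers the remaining 98 cells.

## 5 Specialization to (BLP)

Consider the problem with rational data
$$\begin{array}{l}\min F(x,y)\quad\text{s.t.}\quad A_1x+B_1y\ge c^1,\quad x\ge0,\\[2pt] y\ \text{ solves }\ \min\{\langle d,y\rangle\mid A_2x+B_2y\ge c^2,\ y\ge0\},\end{array}\tag{BLP}$$
where $F$ is linear, $D$ is bounded and $C(x)=A_2x$.

An *instance of rank $r$* consists of these data, a rational $\eta\in(0,1]$, and a list of rational points whose convex hull $U$ has dimension $r$. We require that $A_2x\in U$ for all $(x,y)\in D$ and that the follower's problem is solvable at every $u\in U$. The tolerance is $\varepsilon=\eta\Omega$, with $\Omega=\max_U\theta-\min_U\theta$.

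This covers problems whose leader chooses $x$ in a polytope in $\mathbb R^r$ on which the follower's problem is solvable. By the comment in Sect. 3, it also covers problems with $\operatorname{rank}A_2=r$ whose follower's problem is solvable for all $x\ge0$. The numbers of the follower's variables and constraints are unrestricted.

**Theorem 2** *For fixed $r$, an instance of rank $r$ can be solved with tolerance $\eta\Omega$ in time $\eta^{-r/2}$ times a polynomial in its encoding length.*

*Proof* The maximum of $\theta$ over $U$ is attained at a listed point, and its minimum is the value of a linear program. So $\Omega$ is computable in polynomial time. If $\Omega=0$, then (BLP) is itself a linear program. Assume $\Omega>0$.

By Carathéodory's theorem, the $r$-simplices spanned by listed points cover $U$, so $s$ is polynomial. By duality, $\theta(u)$ is the maximum of $\langle\lambda,c^2-u\rangle$ over the vertices of $\{\lambda\ge0\mid B_2^T\lambda\le d\}$. These vertices, like $\Omega$ and $\operatorname{diam}U$, have polynomial encoding length. Hence (1) holds with a computable $\Lambda$ for which $K$ is polynomial. By Theorem 1, the number of subproblems is $\eta^{-r/2}$ times a polynomial.

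Each subproblem is a linear or convex quadratic program, and so is exactly solvable in time polynomial in its own length [13]. These lengths stay polynomial. Indeed, the corners of all boxes are dyadic with $O(K)$ bits, and $\tau$ is used only through $j$. Problems (3) and the quadratic programs are built from the input and from values of $\varphi$ at such dyadic points. Each problem (2) uses one such value or the solution of one quadratic program. □

The proof applies unchanged when $F$ is convex quadratic.

## 6 Discussion

### 6.1 The number of subproblems is optimal

Consider methods that know all the data except $g_2$ and learn about $\Gamma$ only through subproblems. In a subproblem the method chooses a compact set $Z$ and a lower semicontinuous function on it, not necessarily convex. It receives one minimizer over $\Gamma\cap Z$, selected by the oracle, or is told that this set is empty. The subproblems of Sect. 4 and of [22] have this form once the auxiliary variables are minimized out.

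**Theorem 3** *Let $r\ge1$ and $\Lambda\ge16$, and let $\eta$ be sufficiently small in terms of $r$. There is a finite family of problems satisfying (B1)–(B3) and (1), with $\Omega=2$ and $U$ a cube, that has the following property. Every method of the above kind which solves each member with tolerance $\varepsilon=2\eta$, with probability at least $1/2$, needs at least $c_rN_r(\eta,K)$ subproblems in the worst case. The problems have convex $F$ and $g_1$, linear $C$, and $g_2$ decreasing in $u$.*

*Proof* We first construct a convex decreasing function $h\le1$ on a cube $U$, together with a set $\mathcal A\subset U$ of at least $c_rN_r(\eta,K)$ points at which $h\ge0$. With $\ell_a$ the tangent of $h$ at $a$, the sets
$$E_a=\{u\in U\mid h(u)\le\ell_a(u)+2\varepsilon\},\qquad a\in\mathcal A,$$
will be pairwise disjoint. Write $t_i=u_i/a_i$.

For $r\ge2$ let $\delta=1/\Lambda$, $U=[\delta e,e]$, $G(u)=(\delta^{-1}\prod_iu_i)^{1/(r+1)}$ and $h=1-G$. For each $i$,
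$$h(u)-\ell_a(u)=G(a)\left[\frac{1+\sum_jt_j}{r+1}-\Big(\prod_jt_j\Big)^{1/(r+1)}\right]\ge\frac{G(a)}{r+1}(\sqrt{t_i}-1)^2 .$$
To see the inequality, write $1+t_i=\sqrt{t_i}+\sqrt{t_i}+(\sqrt{t_i}-1)^2$ and apply the inequality of arithmetic and geometric means.

Put $\sigma^2=4(r+1)\varepsilon$. Let $\mathcal A$ consist of the points $a$ with all $\ln a_i\in9\sigma\mathbb Z$ and
$$\delta^{1/r}\le a_i\le\delta^{1/(2r)}\ \ (i<r),\qquad\delta/2\le\prod_{i=1}^ra_i\le\delta .$$
These points lie in $U$ because $\delta\le1/16$, and they satisfy $1/2\le G(a)\le1$. For small $\eta$ there are at least $c_r\sigma^{-r}(\ln\Lambda)^{r-1}$ of them.

For $r=1$ let $k=\min\{\ln\Lambda,1/(8\varepsilon)\}\ge1$, $U=[\exp(-k),1]$ and $h(u)=-k^{-1}\ln u$. Then
$$h(u)-\ell_a(u)=(t_1-1-\ln t_1)/k\ge(\sqrt{t_1}-1)^2/k .$$
Put $\sigma^2=2\varepsilon k$ and $\mathcal A=\{a\in U\mid\ln a\in9\sigma\mathbb Z\}$. This set has at least $k/(9\sigma)$ points.

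In both cases $\sigma\le1/2$, and $u\in E_a$ implies $|\sqrt{t_i}-1|\le\sigma$. Hence $|\ln u_i-\ln a_i|\le4\sigma$ for all $i$, so the sets $E_a$ are disjoint.

Now let $\theta_0=\max\{0,h\}$ and $\theta_a=\max\{\theta_0,\ell_a+2\varepsilon\}$. These functions are convex and decreasing, take values in $[0,2]$, and are $\Lambda$-Lipschitz in the maximum norm. For $a\in\mathcal A\cup\{0\}$ define a problem with $x\in U$, scalar $y$, and
$$C(x)=x,\quad d(y)=y,\quad g_2(u,y)=\max\{\theta_a(u)-y,\ y-2\},\quad F(x,y)=\theta_0(x)-y .$$
For $a\in\mathcal A$ its optimal value is $-2\varepsilon$, attained at $x=a$. An $\varepsilon$-solution therefore satisfies $\theta_0(x)+2\varepsilon\le y\le\theta_a(x)+\varepsilon$, which forces $x\in E_a$.

The set $\Gamma_a$ of problem $a$ is contained in $\Gamma_0$ and differs from it only above $E_a$. So an answer for $\Gamma_0$ is also valid for $\Gamma_a$ unless it is a point above $E_a$. Let the oracle for $\Gamma_a$ give the answer for $\Gamma_0$ whenever it is valid.

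Fix the random choices of a method that uses at most $M$ subproblems, and run it on problem $0$. The answers and the output meet at most $M+1$ of the sets $E_a$. For every other $a$, the run on problem $a$ is identical and its output is wrong. Averaging over $a$ and the random choices gives $(M+1)/|\mathcal A|\ge1/2$. For small $\eta$ this yields $M\ge|\mathcal A|/4$. □

### 6.2 The exponent is optimal for (BLP)

Theorem 3 leaves open whether an algorithm that reads the matrices could do better. The Strong Exponential Time Hypothesis (SETH) [9] states that for each $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$.

As in [21], the next construction stores many Boolean values in one leader variable. The follower's polytope is a deformed cube, related to those of [17] and to the sawtooth functions of [25]. Its parameters are chosen so that each Boolean value costs only a factor of about $4$ in the tolerance.

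**Theorem 4** *Assume SETH, and fix $r\ge1$ and $0<\gamma<r/2$. No algorithm solves all instances of rank $r$ with tolerance $\eta\Omega$ in time $\eta^{-(r/2-\gamma)}$ times a polynomial in the encoding length. This holds even if the leader has $r$ variables and no constraints other than $0\le x\le e$.*

*Proof* Take a formula in conjunctive normal form in which no variable occurs twice in a clause. After padding, it has $n=rb$ variables $X_{ji}$, with $j\le r$ and $i\le b$. Let $\mu=2+1/b$ and $T(t)=\mu\min\{t,1-t\}$.

The follower has variables $z_{ji}\in[-3^b,3^b]$, which can be shifted to be nonnegative, and $y_0\in[0,1]$. Write $z_{j0}=x_j$. The constraints are
$$\alpha_{ji}:=\mu z_{j,i-1}-z_{ji}\ge0,\qquad\alpha'_{ji}:=\mu(1-z_{j,i-1})-z_{ji}\ge0,$$
together with one constraint per clause. Give the literal $X_{ji}$ the value $\alpha_{ji}$ and its negation the value $\alpha'_{ji}$. The clause constraint says that $y_0$ plus the values of its literals is at least $1/b$.

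The follower minimizes $d=-\sum_{j,i}(2\mu)^{-i}z_{ji}$ and the leader minimizes $y_0$. Since $y_0=1$ costs the follower nothing, the clause constraints do not affect $\theta$. We regard $\theta$ as a function of $x$.

*The follower's error.* Let
$$\sigma_{ji}=\min\{\alpha_{ji},\alpha'_{ji}\}=T(z_{j,i-1})-z_{ji},\qquad W_i(t)=\sum_{l=i}^b(2\mu)^{-l}T^{l-i}(t),$$
where the powers of $T$ are iterates and $W_{b+1}=0$. Since $T$ is $\mu$-Lipschitz, all slopes of $W_i$ are at least
$$\mu^{-i}\Big(2^{-i}-\sum_{l=i+1}^b2^{-l}\Big)=\mu^{-i}2^{-b}\ge(2\mu)^{-b}\ge\tfrac12\,4^{-b}.$$
The identity $W_i(t)=(2\mu)^{-i}t+W_{i+1}(T(t))$ gives, by telescoping,
$$d+\sum_jW_1(T(x_j))=\sum_{j,i}\big[W_i(T(z_{j,i-1}))-W_i(z_{ji})\big]\ge\tfrac12\,4^{-b}\sum_{j,i}\sigma_{ji}.\tag{4}$$

The choice $z_{ji}=T^i(x_j)$, $y_0=1$ is feasible, since $|T^i(x_j)|\le\mu^i\le3^b$, and it makes the left-hand side of (4) vanish. So $\theta(x)=-\sum_jW_1(T(x_j))$. Each term of this sum is $1$-Lipschitz, whence $\Omega\le r$. Put
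$$\varepsilon_b=4^{-b}/(8b),\qquad\eta=\varepsilon_b/r .$$

*If the formula is satisfiable, the optimal value is $0$.* Fix a satisfying assignment, set $z_{jb}=0$, and go backwards. Take $z_{j,i-1}=1-z_{ji}/\mu$ if $X_{ji}$ is true, and $z_{j,i-1}=z_{ji}/\mu$ if it is false. All these numbers lie in $[0,1]$ and all $\sigma_{ji}$ vanish, so $z$ is an optimal response. A true literal has value $\mu-2z_{ji}\ge1/b$. Hence $y_0=0$ is feasible.

*If a point of $D$ has $d\le\theta(x)+\varepsilon_b$ and $y_0\le1/(2b)$, the formula is satisfiable.* By (4), $\sum\sigma_{ji}\le1/(4b)$. Declare $X_{ji}$ true exactly when $\alpha_{ji}>\alpha'_{ji}$. A false literal then has value $\sigma_{ji}$. The values in each clause add up to at least $1/(2b)$, so each clause contains a true literal.

Thus a solution with tolerance $\eta\Omega\le\varepsilon_b$ decides satisfiability. The instance has polynomial length, and $\eta^{-(r/2-\gamma)}$ is $2^{(1-2\gamma/r)n}$ up to a polynomial factor. An algorithm with the stated running time would contradict SETH. □

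The same construction shows that finding an exact solution is NP-hard for instances of rank one.

### 6.3 The roles of solvability and rank

Theorem 2 assumes that the follower's problem is solvable on all of $U$. Unless P = NP, this assumption cannot simply be dropped.

**Proposition 7** *If the follower's problem may be infeasible for some decisions of the leader, then solving (BLP) with tolerance $1/2$ is NP-hard. This holds even with two leader variables and a follower's objective with values in $[0,1]$.*

*Proof* Take the preceding construction with $r=1$, with objective $d$ and value function $\theta$. Note that $|\theta|\le1$. Add a leader variable $t\in[-1,1]$, a follower variable $y'\in[0,1]$, and the follower constraint $d+\varepsilon_by'\le t$. The follower now minimizes $1-y'$. The leader has $F=0$ and requires $y'=y_0=0$.

For $t\ge\theta(x)$, the largest $y'$ available to the follower is $\min\{1,(t-\theta(x))/\varepsilon_b\}$. If the formula is satisfiable, the point constructed above is therefore feasible, with $t=\theta(x)$. Conversely, a $1/2$-solution has $d\le t\le\theta(x)+\varepsilon_b/2$ and $y_0=0$, so the formula is satisfiable. □

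The degree of the polynomial in Theorem 2 depends on $r$. Unless FPT = W[1], this is unavoidable even for a constant tolerance.

**Proposition 8** *Unless FPT = W[1], no algorithm solves all instances of rank $r$ with $\eta=1/50$ in time $f(r)$ times a fixed polynomial in the encoding length, for any computable $f$.*

*Proof* Deciding whether a graph on $\{1,\dots,\nu\}$ has a clique of size $r-1$ is W[1]-hard [6]. By adding universal vertices we may assume that $r\ge16$ is a power of two.

The leader has variables $x_{ik}\ge0$, where $1\le k\le\nu$ for $i<r$ and $0\le k\le r\nu$ for $i=r$. They satisfy
$$\sum_kx_{ik}=1\quad(i\le r),\qquad\sum_{i,k}kx_{ik}=r\nu .$$
In addition, $x_{ik}+x_{jl}\le1$ whenever $i<j<r$ and the vertices $k,l$ are equal or nonadjacent. Put $u_i=\sum_k2^{-rk}x_{ik}$.

The follower uses a linearized form of the standard binary tree for the geometric mean [2]. The leaves of the tree are $u_1,\dots,u_r$. Each internal node has a variable $z\in[0,1]$, tied to its children $z',z''$ by
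$$2z\le2^jz'+2^{-j}z''\qquad(j\in\mathbb Z,\ |j|\le r^2\nu).$$
The follower maximizes $y_0\in[0,2]$ subject to $y_0\le2^{r\nu}z_{\rm root}$. This problem is solvable for all $u\in[0,e]$, and $\Omega=2$. The leader has $F=0$ and requires $y_0=1$.

Giving each node the geometric mean of its children is feasible. So the follower can reach
$$y_0=\min\Big\{2,\ 2^{r\nu}\Big(\prod_iu_i\Big)^{1/r}\Big\}.\tag{5}$$
If $x$ is integral, all these means are integer powers of two, and at each node the constraint with $2^j=z/z'$ is tight. By induction from the leaves, no larger values are feasible. The follower's optimum is then $y_0=1$. Hence a clique gives a feasible point, with $x_{r\cdot}$ chosen to make $\sum kx_{ik}=r\nu$.

Conversely, take a $1/25$-solution. Let $\kappa_i$ be a random integer with distribution $x_{i\cdot}$, and let $Y_i=\mathbb E\kappa_i-\kappa_i$. By (5),
$$\prod_i\mathbb E\,2^{rY_i}=2^{r^2\nu}\prod_iu_i\le1.04^r\le2^{r/16}.$$
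Each factor is at least $1$ by Jensen's inequality, so each is at most $2^{r/16}$.

Suppose that, for some $i$, all $x_{ik}\le1/2$. Then $|Y_i|\ge1/2$ with probability at least $1/2$, so $\mathbb E\max\{Y_i,0\}=\frac12\mathbb E|Y_i|\ge1/8$. Consequently
$$\mathbb E\,2^{rY_i}\ge\mathbb E\,2^{r\max\{Y_i,0\}}-1\ge2^{r/8}-1>2^{r/16},$$
a contradiction. Thus each $i<r$ has an index $k_i$ with $x_{ik_i}>1/2$. By the leader's constraints, these indices form a clique. □

## 7 Conclusion

For a jointly convex follower whose problem is solvable, with a continuous value, on an $r$-dimensional polytope, the monotonic approach admits a finite bound of optimal order. Convexity gives the exponent $r/2$ in the tolerance. A dyadic partition makes the dependence on the Lipschitz bound logarithmic, and monotonicity lowers the power of the logarithm to its optimal value. For linear data and fixed $r$, the result is a fully polynomial scheme whose exponent is optimal under SETH.

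The guarantee concerns objective values, so an $\varepsilon$-solution need not be close to an exact solution. The constants $c_r$ in the upper bounds grow quickly with $r$, and we have not tested the method numerically.

## References

1. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35**, 274–291 (1988)
2. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
3. Bronshteyn, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. **16**, 852–853 (1975)
4. Buchheim, C.: Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. arXiv:2307.06639 (2023)
5. Deng, X.: Complexity issues in bilevel linear programming. In: Multilevel Optimization: Algorithms and Applications, pp. 149–164. Kluwer, Dordrecht (1998)
6. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor. Comput. Sci. **141**, 109–131 (1995)
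7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
8. Guntuboyina, A., Sen, B.: Covering numbers for convex functions. IEEE Trans. Inf. Theory **59**, 1957–1965 (2013)
9. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
10. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. **32**, 146–164 (1985)
11. Ketkov, S.S., Prokopyev, O.A.: On the complexity of bilevel linear and quadratic programs in fixed dimensions. Preprint (2025)
12. Kleniati, P.-M., Adjiman, C.S.: Branch-and-Sandwich: a deterministic global optimization algorithm for optimistic bilevel programming problems, Part II. J. Glob. Optim. **60**, 459–481 (2014)
13. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
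14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
15. Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. J. Glob. Optim. **42**, 475–513 (2008)
16. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
17. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
18. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proc. 41st FOCS, pp. 86–92 (2000)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
20. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
21. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
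22. Tuy, H., Migdalas, A., Hoai-Phuong, N.T.: A novel approach to bilevel nonlinear programming. J. Glob. Optim. **38**, 527–554 (2007)
23. Tuy, H., Migdalas, A., Värbrand, P.: A quasiconcave minimization method for solving linear two-level programs. J. Glob. Optim. **4**, 243–263 (1994)
24. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
25. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
26. Parameterized complexity of bilevel linear optimization. Preprint, arXiv:2612.28938 (2026)
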